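# Limits of Equilibrium-Free Contraction Analysis: A Sharp Droop Threshold for Uniform Lossy Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract**—Contraction certificates assess microgrid stability under fluctuating injections, but on lossy feeders the certified domain shrinks with the number of buses. This paper determines when that shrinkage is unavoidable. The setting is a shunt-free feeder of identical first-order droop converters joined by identical lines $Z=R+\mathrm jX$ with $R,X>0$. The positive constants $m,n,\tau$ are the frequency droop, voltage droop and voltage time constant. In a size-independent neighborhood of the flat profile, every sufficiently small constant injection has a unique synchronous state, which is exponentially stable. In contrast, semi-contraction in some seminorm holds on a size-independent neighborhood if and only if

$$\frac{n}{m\tau}<\frac{|Z|-R}{|Z|+R}.$$

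When this inequality fails, every sufficiently long feeder has an unstable periodic response, however tightly the per-bus amplitude and rate of the injection are bounded. Some such injection also has two distinct periodic responses, so no choice of metric can restore a certificate. No bound on the required feeder length is obtained.

## I. Introduction

Microgrids supplied by grid-forming converters rarely rest at an equilibrium. Contraction theory [2], [3] suits this situation because it compares trajectories driven by the same injection. Peng, He, Ru and Geng [1] recently applied it to lossy droop-controlled networks with coupled angle and voltage dynamics, and obtained invariant tubes and tracking bounds.

Their certificate uses a projected Euclidean seminorm. On a uniform feeder with $N$ buses it requires line angles of order $N^{-2}$, as does the fixed-voltage condition of Delabays and Bullo [4]. One may hope that a better metric would remove this restriction. Can an equilibrium-free certificate cover a domain comparable to that on which all equilibria are stable?

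Existing results leave this question open. Classical droop stability conditions [5] and recent decentralized certificates [6], [7] address convergence to a fixed operating point. The latter assume lossless lines or a droop law adapted to the $R/X$ ratio. Stability of frozen matrices does not imply stability of a general time-varying system [8], and modulated inertia can destabilize a grid [9]. In the setting of [1], however, all device parameters are constant and the disturbance is additive.

This paper answers the question for uniform lossy feeders. The contributions are the following.

1. For all positive gains, synchronous states are unique and stable on a domain independent of $N$ (Theorem 1).
2. Below an explicit gain threshold, the feeder is semi-contracting on a domain independent of $N$. The seminorm and rate may depend on $N$ (Theorem 2).
3. At and above the threshold, arbitrarily small and slowly varying injections destroy trajectory convergence on all sufficiently long feeders (Theorem 3). The best certifiable domain then shrinks to the flat profile, although the domain of Theorem 1 does not.

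Several classical ideas enter the proofs. These are eventual positivity in consensus networks [10], the max–min seminorm [11], converse Lyapunov norms [12], Kingman's log-convexity argument [13], and Dirichlet-form estimates for metastability [14]. The construction also borrows the alternation of spatial and temporal interfaces from dynamic materials [15], and sawtooth profiles from ratchet models [16].

Section II gives the model. Sections III and IV prove the positive and negative results. Section V evaluates the threshold, and Section VI concludes.

*Notation:* $\mathrm j^2=-1$, $e_1=(1,0)^\top$, $(\nabla a)_i=a_{i+1}-a_i$ and $\Delta=-\nabla^\top\nabla$. Positive constants $c,C,\kappa$ may change between lines and never depend on $N$. The symbol $\asymp$ denotes equality up to such factors.

## II. Preliminaries and Formulations

### A. System Modeling

The buses are $N\ge2$ consecutive integers. Neighbors are joined by the admittance $1/Z=g-\mathrm jb$ with $g,b>0$. The line flows are

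$$
\begin{aligned}
P_{ik}&=g(V_i^2-V_iV_k\cos\theta_{ik})+bV_iV_k\sin\theta_{ik},\\
Q_{ik}&=b(V_i^2-V_iV_k\cos\theta_{ik})-gV_iV_k\sin\theta_{ik},
\end{aligned}
$$

where $\theta_{ik}=\theta_i-\theta_k$. Their sums over the neighbors of $i$ are $P_i$ and $Q_i$. In the nominal rotating frame, the model of [1] reads

$$\dot\theta_i=-m(P_i-u_i^P),\qquad \tau\dot V_i=1-V_i-n(Q_i-u_i^Q).\tag{1}$$

Put $\nu=n/\tau$, and let $M$ act as $\operatorname{diag}(m,\nu)$ at each bus. With $x_i=(\theta_i,V_i)$, system (1) is $\dot x=f(x)+Mu$. In terms of $\psi=\arctan(X/R)$, the threshold condition is

$$\frac\nu m<\tan^2\frac\psi2=\frac{|Z|-R}{|Z|+R}.\tag{2}$$

### B. Operating Conditions and Admissible Domain

Let $x^0$ be the flat state $\theta_i=0$, $V_i=1$. Let $\mathbf e$ be the rotation vector, equal to $e_1$ at every bus. For $0<\gamma<1$, the admissible domain is the convex set

$$\mathcal D_\gamma=\{x:\ |\theta_{i+1}-\theta_i|\le\gamma,\ |V_i-1|\le\gamma\ \text{ for all }i\}.$$

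A *synchronous state* for a constant $u$ solves $f(x)+Mu=\omega\mathbf e$ for some $\omega\in\mathbb R$. Every smooth curve $x(t)$ is a trajectory for the injection

$$u=M^{-1}(\dot x-f(x)).\tag{3}$$

*Remark 1:* The substitution $V_i=V\tilde V_i$, with $V$ near 1, preserves the form of (1). It replaces $(m,\nu)$ by $(mV^2,\nu V)$, rescales $u$, and shifts $u$ by $O(|1-V|)$.

### C. Semi-Contraction Preliminaries

The Jacobian $J(x)=Df(x)$ is block tridiagonal and satisfies $J(x)\mathbf e=0$.

**Definition 1** (cf. [1], [3])**.** The feeder is *semi-contracting on* $\mathcal D_\gamma$ if some seminorm with kernel $\mathbb R\mathbf e$ has a matrix measure $\mu$ with $\sup_{x\in\mathcal D_\gamma}\mu(J(x))<0$.

Two trajectories that share an injection and remain in $\mathcal D_\gamma$ then converge to each other modulo rotation.

Write tangent vectors as $\xi_i=(a_i,v_i)$, and put $y=\nabla a$. The flat Jacobian $J_0=J(x^0)$ is

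$$(J_0\xi)_i=A_1(\Delta\xi)_i-A_0\xi_i,\qquad A_1=\begin{bmatrix}mb&mg\\-\nu g&\nu b\end{bmatrix},\quad A_0=\begin{bmatrix}0&0\\0&1/\tau\end{bmatrix}.$$

On the infinite feeder $\mathbb Z$, it acts on waves $e^{\zeta i}\xi_0$ by $A(s)=sA_1-A_0$, where $s=s(\zeta)=2\cosh\zeta-2$. The characteristic polynomial of $A(s)$ is

$$\chi(\lambda,s)=m\nu(b^2+g^2)s^2-b\big[(m+\nu)\lambda+m/\tau\big]s+\lambda(\lambda+1/\tau).\tag{4}$$

When $A(s(\eta))$ has distinct real eigenvalues, $\Lambda(\eta)$ denotes the larger one and $\Pi(\eta)$ its spectral projector.

A matrix $J$ is called *$\delta$-flat* if it is block tridiagonal, $J\mathbf e=0$, and all entries of $J-J_0$ have modulus at most $\delta$. The convex hull of $J(\mathcal D_\gamma)$ consists of $C\gamma$-flat matrices.

*Remark 2:* Over a bounded time, the propagator of a bounded block tridiagonal $J(t)$ has $(i,k)$ block $O(e^{-\eta|i-k|})$ for every $\eta>0$, uniformly in $N$. If the coefficients converge entrywise as $N\to\infty$, so does the propagator. Both facts follow from the Peano–Baker series.

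## III. Size-Independent Stability Analysis

### A. Autonomous Operation

Losses can make the left null vector of $J$ vary exponentially along the feeder. A Lyapunov function is obtained by using that vector as a weight.

**Lemma 1 (Weighted Dissipation).** There is $\delta_0>0$, independent of $N$, such that every $\delta$-flat $J$ with $\delta\le\delta_0$ has the following properties.

(i) It has a left null vector $w_i=\pi_i(1/m,\rho_i/\nu)^\top$ with $\pi_i>0$, where $r_i=\ln(\pi_{i+1}/\pi_i)$ and $\rho_i$ are $O(\delta)$. The pair $(r,\rho)$ is unique in a fixed small ball of $\ell^\infty$ and is analytic in $J$. If two such matrices agree within distance $d$ of bus $i$, their values $(r_i,\rho_i)$ differ by at most $Ce^{-\kappa d}$. These statements include the infinite feeder.

(ii) On a finite feeder, define

$$H=\operatorname{blkdiag}\left(\pi_i\begin{bmatrix}1/m&\rho_i/\nu\\\rho_i/\nu&1/\nu\end{bmatrix}\right),\qquad \mathcal E(\xi)=\sum_i\pi_iy_i^2+\sum_i\pi_iv_i^2.$$

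Then $\xi^\top H\xi\asymp\sum_i\pi_i|\xi_i|^2$, $H\mathbf e=w$, and

$$\xi^\top HJ\xi\le-c\,\mathcal E(\xi),\qquad|\xi'^\top HJ\xi|\le C\sqrt{\mathcal E(\xi')\mathcal E(\xi)}.\tag{5}$$

Lemma 1 is proved in Appendix A. The proof also shows that

$$\mathcal L_{\pm}(r,\rho)=\big(br\mp g\nabla\rho,\ \pm g\nabla^\top r-b\Delta\rho+\rho/n\big)$$

have inverses bounded in $\ell^\infty$ uniformly in $N$.

**Theorem 1 (Stability of All Frozen Operating Points).** For all $m,n,\tau,g,b>0$ there are $\gamma_0,\epsilon_0>0$ such that, for every $N$:

(i) every matrix in the convex hull of $J(\mathcal D_{\gamma_0})$ is Hurwitz modulo rotation;

(ii) every constant $u$ with $\|u\|_\infty\le\epsilon_0$ has exactly one synchronous state in $\mathcal D_{\gamma_0}$ modulo rotation, and this state is exponentially stable.

*Proof.* The subspace $\ker w^\top$ is invariant and complementary to $\mathbf e$, and $\mathcal E$ is positive definite on it. Thus (5) gives (i).

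Two synchronous states satisfy $\bar J(x-x')\in\mathbb R\mathbf e$, where $\bar J$ is the Jacobian averaged over the segment between them. Hence (i) gives uniqueness as well as stability.

For existence, we first bound any synchronous state $x\in\mathcal D_{\gamma_0}$. Average the Jacobian between $x^0$ and $x$, and multiply $\bar J(x-x^0)+Mu=\omega\mathbf e$ by its left null vector. This gives $|\omega|\le2m\|u\|_\infty$, so $|P_i|\le3\|u\|_\infty$.

Let $F=P_{ik}$ be the largest directed line flow. If $i$ is an end bus, then $F=P_i$. Otherwise let $l$ be its other neighbor. The line loss satisfies $P_{il}+P_{li}\ge RP_{il}^2/V_i^2$, and $P_{il}=P_i-F$. Therefore

$$F\ge P_{li}\ge F-P_i+c(F-P_i)^2 .$$

In both cases $F\le C\|u\|_\infty^{1/2}$. Since losses are nonnegative, every flow has modulus at most $F$.

Put $d=\|(\nabla\theta,V-1)\|_\infty$. Taylor expansion gives

$$\big((P_{i+1,i})_i,\ u^Q\big)=\mathcal L_-(\nabla\theta,V-1)+O(d^2).$$

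Thus $d\le C\|u\|_\infty^{1/2}+Cd^2$. Choosing $\gamma_0$ and then $\epsilon_0$ small yields $d\le\gamma_0/2$.

The set of $t\in[0,1]$ for which $tu$ has a synchronous state in $\mathcal D_{\gamma_0}$ contains 0. It is closed by compactness modulo rotation. It is open by this bound, (i), and the implicit function theorem. Hence it contains 1. ∎

### B. Non-Autonomous Operation Below the Threshold

In the bus coordinates $z^\pm=a/\sqrt m\pm v/\sqrt\nu$, the vector $\mathbf e$ has equal entries, and

$$A(s)=\frac12\begin{bmatrix}b_0s-1/\tau&b_-s+1/\tau\\ b_+s+1/\tau&b_0s-1/\tau\end{bmatrix},\tag{6}$$

where $b_0=(m+\nu)b$ and $b_\pm=(m-\nu)b\pm2g\sqrt{m\nu}$. Condition (2) is equivalent to $b_->0$, so it makes $A_1$ entrywise positive. The diagonal blocks of $J_0$ can still have negative off-diagonal entries. Their effect on signs disappears after a time that does not depend on distance.

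**Lemma 2 (Uniform Eventual Positivity).** Under (2), there is $T>0$ such that all entries of $e^{TJ_0}$ on $\mathbb Z$ are positive in the coordinates $z^\pm$.

Lemma 2 is proved in Appendix A.

**Theorem 2 (Size-Independent Semi-Contraction Domain).** Under (2), there is $\gamma_1>0$ such that the feeder is semi-contracting on $\mathcal D_{\gamma_1}$ for every $N$.

*Proof.* Use the coordinates $z^\pm$. Let $J(t)$ be piecewise continuous and $\delta$-flat, with propagator $\Phi$ over $[0,T]$. We show that $\Phi$ is entrywise positive for some $\delta>0$ independent of $N$.

Expansion in the off-diagonal blocks writes $\Phi_{ik}$ as a sum over walks from $k$ to $i$. A walk with $q$ steps contributes the integral of

$$E_qB_q\cdots E_1B_1E_0$$

over the simplex of holding times $t_0+\dots+t_q=T$. Here $B_l=A_1+O(\delta)$ and $\|E_l-I\|\le e^{Ct_l}-1$.

Let $\lambda_1$ be the Perron root of $A_1$. In the maximum norm weighted by its Perron vector, the product has norm at most $e^{CT}(1+C\delta)^q\lambda_1^q$.

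Since $A_1>0$, there is $\bar t\in(0,T)$ such that a factor $E_l$ with $t_l\le\bar t$ lowers the entries of the adjacent jump matrix by at most a factor $e^{-Ct_l}$. If all $t_l\le\bar t$, every entry of the product is therefore at least $ce^{-CT}(1-C\delta)^q\lambda_1^q$. The remaining holding times fill a fraction at most $(q+1)(1-\bar t/T)^q$ of the simplex.

Consequently there is $q_0$ such that, for all small $\delta$, every walk with $q\ge q_0$ contributes a positive matrix. This settles the blocks with $|i-k|\ge q_0$.

By reflection at the two ends, each block of the finite $e^{TJ_0}$ is a sum of blocks of the infinite one. For $|i-k|<q_0$, Lemma 2 thus bounds its entries below independently of $N$. Since $\|\Phi-e^{TJ_0}\|_\infty\le C\delta$, these blocks of $\Phi$ are also positive for small $\delta$.

Hence $\Phi$ is row-stochastic. For each $N$, its entries have a positive lower bound independent of $J(\cdot)$. It therefore contracts $\operatorname{osc}(\xi)=\max z-\min z$ by a factor $e^{-c_NT}<1$. Define

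$$\|\xi\|_*=\sup_{J(\cdot),\,t\ge0}e^{c_Nt}\operatorname{osc}(\xi(t)),\qquad \dot\xi=J(t)\xi,\quad \xi(0)=\xi.$$

This is a finite seminorm with kernel $\mathbb R\mathbf e$. It satisfies $\|e^{tJ}\xi\|_*\le e^{-c_Nt}\|\xi\|_*$ for every $\delta$-flat $J$, so $\mu_*(J)\le-c_N$. ∎

Below the threshold, the shrinking domain of [1] is thus a feature of that particular certificate.

## IV. Loss of Contraction Under Time-Varying Injections

The construction amplifies an angle perturbation shaped like a step from 0 to 1. Voltage pulses first make the step undershoot. A suitable operating point then spreads the undershoot over one side of the feeder while retaining the value 1 on the other. The result is a step of height greater than 1.

Fix a smooth function $\sigma:[0,1]\to[0,1]$ equal to 0 near 0 and to 1 near 1. The *ramp* from $x$ to $x'$ is the curve $x+\sigma(t)(x'-x)$.

### A. Sign Reversal by Voltage Pulses

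**Lemma 3 (Nonconvex Growth Rate).** Suppose $\nu/m>\tan^2(\psi/2)$. There is a finite $\eta_*>0$ such that $\Lambda$ is defined on $[0,\eta_*)$ and:

(i) $\Lambda(0)=0$, $\Lambda'>0$ on $(0,\eta_*)$, and $\Lambda'(\eta)\to0$ as $\eta\uparrow\eta_*$;

(ii) $\chi(\lambda,s(\zeta))\ne0$ whenever $|\operatorname{Re}\zeta|\le\eta<\eta_*$ and $\lambda>\Lambda(\eta)$ is real;

(iii) at a uniform voltage $V$ near 1, the same holds with a rate $\Lambda_V$ and an endpoint continuous in $V$, and $\partial_V\Lambda_V(\eta)|_{V=1}>0$ for $0<\eta<\eta_*$.

An *$\epsilon$-pulse* starts at $x^0$ and ramps the voltages on a half-line $\{i\le k\}$ or $\{i\ge k\}$ to a common value in $[1-\epsilon,1)$. It holds them for some time and then ramps back. On $\mathbb Z$, let $\mathcal S_\epsilon$ be the semigroup generated by the propagators of $\epsilon$-pulses, the operators $e^{tJ_0}$ with $t\ge0$, and the shifts $(S^k\xi)_i=\xi_{i-k}$.

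A sequence $h$ is a *step at $i_0$* if $|h_i-\mathbb 1_{i>i_0}e_1|\le Ce^{-\kappa|i-i_0|}$.

**Lemma 4 (Sign Reversal).** Suppose $\nu/m>\tan^2(\psi/2)$ and $0<\epsilon<1$. Let $h$ be a step at 0. Let $p$ decay exponentially in both directions, with $p^\top\mathbf e=1$. Then $p^\top\Phi h<0$ for some $\Phi\in\mathcal S_\epsilon$.

Both lemmas are proved in Appendix B. If the sign never reversed, $\Lambda$ would be convex at every spatial decay rate that pulses can produce. Pulses can raise that rate throughout $(0,\eta_*)$, where Lemma 3(i) forbids convexity.

### B. Storage in Two-Well Operating Points

**Lemma 5 (Drift From Small Angles).** For every $\epsilon>0$ there is a periodic angle profile $\vartheta$ on $\mathbb Z$, with $\vartheta_0=0$ and $|\vartheta_i|\le\epsilon$, such that at unit voltages the numbers $r_i$ of Lemma 1 have mean $\beta>0$. For the mirror profile $\vartheta_{-i}$ the mean is $-\beta$.

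Fix such a profile with $\epsilon$ small. Constants may now depend on it. For a multiple $L$ of its period, define

$$W(i)=\big||i-i_0|-2L\big|\quad\text{if }|i-i_0|\le3L,\qquad W(i)=L\quad\text{otherwise}.$$

The state $x[i_0,L]$ has unit voltages. Its angles follow the profile where $W$ decreases, follow the mirror profile where $W$ increases, and vanish elsewhere. After normalization, the locality in Lemma 1(i) gives

$$\pi_i\asymp e^{-\beta W(i)}.\tag{7}$$

The left null vector $w$ thus concentrates at the two *wells* $i_0\pm2L$. Let $p_+$ and $p_-$ be its restrictions to $\{i>i_0\}$ and $\{i\le i_0\}$, scaled so that $p_\pm^\top\mathbf e=1$.

**Lemma 6 (Rank-One Storage).** Let $N\to\infty$ with $L\asymp N$ and $[i_0-3L,i_0+3L]$ inside the feeder. Put $J=J(x[i_0,L])$. There is a step $h$ at $i_0$, with constants independent of $N$, such that modulo rotation

$$e^{N^4J}=h\,(p_+-p_-)^\top+o(1)$$

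in the operator norm induced by $\ell^\infty$.

Lemmas 5 and 6 are proved in Appendix C. Holding a two-well state erases everything about a perturbation except the difference between its averages at the wells.

### C. Unstable Periodic Operation

**Theorem 3 (Instability Under Small, Slow Injections).** Suppose $\nu/m\ge\tan^2(\psi/2)$. For every $\epsilon\in(0,1)$ there is $N_0$ such that the following hold for all $N\ge N_0$.

(i) Some smooth periodic injection with $\|u(t)\|_\infty,\|\dot u(t)\|_\infty\le\epsilon$ has a periodic trajectory with $\|x(t)-x^0\|_\infty\le\epsilon$ and a real Floquet multiplier greater than 1.

(ii) Some smooth periodic injection with the same bounds has two trajectories in $\mathcal D_\epsilon$ that, modulo rotation, are periodic and distinct.

*Proof.* We construct a smooth periodic curve for which $x-x^0$, $\dot x$ and $\ddot x$ are $O(\epsilon)$ in $\ell^\infty$. Modulo rotation, it will have one simple multiplier greater than 1 and all others inside the unit disk. By (3), this proves (i) after rescaling $\epsilon$.

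Remark 1, with $V$ slightly below 1, reduces the equality case to the strict one. Assume the strict inequality, and suppose that no such curve exists for infinitely many $N$. All limits below are taken along these $N$.

*Step 1: Limit vectors.* Center the feeder at 0. Let $L$ be the largest multiple of the profile period not exceeding $N/14$. For a fixed integer $k$, put

$$x^{\rm I}=x[0,2L],\qquad x^{\rm II}=x[2L+k,L].$$

Their wells are $\{-4L,4L\}$ and $\{k,4L+k\}$. For either state, let $U$ and $U'$ be the propagators of the ramps from and to $x^0$. Let $h$ and $\ell=p_+-p_-$ be given by Lemma 6. Subscripts I and II identify the state.

On every fixed window, both states are eventually independent of $N$. By Remark 2, $U'_{\rm I}h_{\rm I}$ converges pointwise along a subsequence to a step $h$ at 0.

By Lemma 1(i), (7) and Remark 2, $U_{\rm II}^\top p_{-,\rm II}$ converges in $\ell^1$ to $S^kp$. Here $p$ is independent of $k$, decays exponentially, and satisfies $p^\top\mathbf e=1$.

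A shifted pulse is again a pulse. Lemma 4 therefore supplies an integer $k$ and a finite sequence of pulses and rests at $x^0$, with propagator $\Psi$, such that

$$(S^kp)^\top\Psi h<0.\tag{8}$$

Fix this $k$. Let $\Psi_N$ be the propagator of the same sequence on the finite feeder.

*Step 2: The cycle.* Hold $x^{\rm I}$ for time $N^4$, ramp to $x^0$, and run the sequence. Then ramp to $x^{\rm II}$, hold it for time $N^4$, and ramp through $x^0$ back to $x^{\rm I}$. This curve obeys the required bounds. Its monodromy matrix is

$$U_{\rm I}U'_{\rm II}\,e^{N^4J(x^{\rm II})}\,U_{\rm II}\Psi_NU'_{\rm I}\,e^{N^4J(x^{\rm I})}.$$

By Lemma 6, it is within $o(1)$, modulo rotation, of a uniformly bounded rank-one operator with trace

$$\big(\ell_{\rm II}^\top U_{\rm II}\Psi_NU'_{\rm I}h_{\rm I}\big)\,\big(\ell_{\rm I}^\top U_{\rm I}U'_{\rm II}h_{\rm II}\big).$$

Propagators over bounded times fix $\mathbf e$, so by Remark 2 they map steps to steps at the same location.

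In the first factor, the well $4L+k$ lies far to the right of the step at 0. That factor therefore tends to $1-(S^kp)^\top\Psi h$, which exceeds 1 by (8). In the second factor, the step at $2L+k$ lies between the wells $\pm4L$ and far from both. That factor tends to 1.

The resolvent of a bounded rank-one operator is bounded away from 0 and its trace, independently of dimension. For large $N$ there is consequently exactly one multiplier near the limiting trace, and all others are near 0. The former is simple and hence real. This contradiction proves (i).

*Step 3: Two responses.* For $\alpha\in[0,1]$, take the injection (3) of the curve $x^0+\alpha(x(t)-x^0)$. It obeys the same type of bounds. Let $F_\alpha$ be its period map modulo rotation, centered at this curve, so that $F_\alpha(0)=0$.

The determinant of $I-DF_\alpha(0)$ is positive at $\alpha=0$ by Theorem 1, and negative at $\alpha=1$ by Step 2. By homotopy invariance of the Brouwer degree, every sufficiently small sphere about 0 contains a fixed point of some $F_\alpha$. This proves (ii). ∎

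**Corollary 1 (Sharp Threshold).** Let $\gamma_N^*$ be the supremum of the $\gamma$ for which the feeder is semi-contracting on $\mathcal D_\gamma$. If (2) holds, then $\inf_N\gamma_N^*>0$. Otherwise $\gamma_N^*\to0$.

*Proof.* The first claim is Theorem 2. The second follows from Theorem 3(ii), since distinct periodic trajectories do not converge to each other. ∎

*Remark 3:* Theorem 3(ii) concerns trajectories and involves no metric. It therefore also excludes state-dependent, time-varying and input-dependent certificates of mutual convergence on $\mathcal D_\epsilon$ that cover all injections with these bounds. Yet for $\epsilon\le\epsilon_0$, freezing the injection at any instant gives a unique and stable synchronous state in $\mathcal D_{\gamma_0}$.

## V. Case Study

Consider a feeder built from the line $Z_{12}=0.08+\mathrm j0.11$ and the first converter of [1, Table II]. The threshold in (2) is about $0.259$.

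The angle condition of [1] is $\lambda_2(\underline L)>\delta_\theta$, in the notation of that paper. For $N\ge3$ one has $\lambda_2(\underline L)\le mb\pi^2/N^2$ and $\delta_\theta\ge2mg\sin\gamma$. The condition therefore requires $\sin\gamma<6.79/N^2$, which allows less than $0.44^\circ$ at $N=30$.

Inserting the tabulated values $m=0.04$, $n=0.02$ and $\tau=0.7$ directly into (1) gives $\nu/m\approx0.714$. By Corollary 1, no refinement of the metric gives a size-independent domain for this tuning. Raising $\tau$ above $1.93$ makes one available.

The units of $m$ matter. If the tabulated droop is multiplied by the base frequency $100\pi$ rad/s, then $\nu/m\approx0.0023$ and Theorem 2 applies.

## VI. Conclusion

On uniform lossy feeders, equilibrium-free contraction analysis extends to a size-independent domain exactly when $n/(m\tau)<(|Z|-R)/(|Z|+R)$. Otherwise, small and slow injections destroy trajectory convergence on long feeders, inside a domain where every equilibrium is stable.

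The proof gives no bound on $N_0$ and no explicit growth rate. It limits what can be certified uniformly in size, and does not predict an observable instability on a feeder of practical length. The decay rate of $\gamma_N^*$ and the corresponding thresholds for heterogeneous or meshed networks are not determined here.

## Appendix A: Proofs of the Stability Lemmas

### A. Proof of Lemma 1

Let $(K_i^P,K_i^Q)$ be block $i$ of $-M^{-1}J\xi$. Since $J\mathbf e=0$, it is linear in $y_{i-1},y_i,v_{i-1},v_i,v_{i+1}$.

The condition $w^\top J=0$ holds if the coefficients of all $y_i$ and $v_i$ in $\sum_k\pi_k(K_k^P+\rho_kK_k^Q)$ vanish. Dividing these coefficients by $\pi_i$ gives the system that defines $(r,\rho)$:

$$\mathcal L_+(r,\rho)=\mathcal N(r,\rho,J).$$

Each component of $\mathcal N$ is analytic and involves only neighboring indices. On the $\ell^\infty$ ball of radius $t\le1$, we have $\mathcal N=O(\delta+t^2)$ and $D_{(r,\rho)}\mathcal N=O(\delta+t)$.

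Eliminating $r$ from $\mathcal L_\pm$ leaves $1/n-(b+g^2/b)\Delta$. Its inverse has $\ell^\infty$ norm at most $n$, by diagonal dominance. The contraction mapping principle and the analytic implicit function theorem now give existence, uniqueness and analyticity.

For locality, cut off the difference of two solutions to their common window. It solves $(\mathcal L_+-\mathcal B)z=f_1$, where $\mathcal B$ is small and banded, and $f_1$ is bounded and supported near the edge of the window. Conjugation by the weights $e^{-\kappa|k-i|}$ changes $\mathcal L_+-\mathcal B$ by $O(\kappa)$. Its inverse stays bounded for small $\kappa$, which gives $|z_i|\le Ce^{-\kappa d}$.

For (ii), the first two claims are immediate, and

$$-\xi'^\top HJ\xi=\sum_k\pi_ka_k'(K_k^P+\rho_kK_k^Q)+\sum_k\pi_kv_k'\Big(\frac m\nu\rho_kK_k^P+K_k^Q\Big).$$

In the first sum, the coefficient of $y_i$ or $v_i$ is a combination of $a'_{i-1},a'_i,a'_{i+1}$. Its weights sum to zero by (i), so it is a combination of $y'_{i-1}$ and $y'_i$.

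The whole expression is thus a banded bilinear form in $(y',v')$ and $(y,v)$. Near bus $i$, its coefficients are $\pi_i$ times the flat coefficients, up to $O(\delta\pi_i)$. This gives the second inequality in (5). For $\xi'=\xi$, the flat terms containing $g$ cancel, leaving

$$-\xi^\top HJ\xi=\sum_i\pi_i\big(by_i^2+b(\nabla v)_i^2+v_i^2/n\big)+O(\delta)\,\mathcal E(\xi).$$

This gives the first inequality. ∎

### B. Proof of Lemma 2

By (6), the eigenvalues of $A(s)$ satisfy

$$2\lambda_\pm(s)=b_0s-1/\tau\pm\sqrt{d_+d_-},\qquad d_\pm=1/\tau+b_\pm s.$$

For $\eta\ge0$, the entries of $\Pi(\eta)$ are $1/2$ and $\frac12(d_+/d_-)^{\pm1/2}$. They are bounded below by a positive constant.

Write $s(\eta+\mathrm j\varphi)=(s_1+\mathrm js_2)^2$, where $s_1=2\sinh\frac\eta2\cos\frac\varphi2$ and $s_2=2\cosh\frac\eta2\sin\frac\varphi2$. From $|d_\pm|\le1/\tau+b_\pm(s_1^2+s_2^2)$ we obtain

$$(\operatorname{Re}\sqrt{d_\pm})^2\le1/\tau+b_\pm s_1^2,\qquad(\operatorname{Im}\sqrt{d_\pm})^2\le b_\pm s_2^2.$$

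Since $s_1^2\le s(\eta)$ and $b_0-\sqrt{b_+b_-}\ge2\nu b$, it follows that

$$\operatorname{Re}\lambda_\pm\le\Lambda(\eta)-\nu bs_2^2\le\Lambda(\eta)-2\nu b\cosh\eta\,\sin^2(\varphi/2).\tag{9}$$

Expansion at $\varphi=0$ gives $\Lambda''(\eta)\ge\nu b\cosh\eta$.

For any $\eta$, the block of $e^{TJ_0}$ at distance $i\ge0$ is

$$\Gamma_i=\frac1{2\pi}\int_{-\pi}^{\pi}e^{TA(s(\eta+\mathrm j\varphi))}e^{-(\eta+\mathrm j\varphi)i}\,d\varphi .$$

Choose $\eta\ge0$ with $\Lambda'(\eta)=i/T$, and put $T'=T\cosh\eta$.

The entire functions $\varphi\mapsto A(s(\eta+\mathrm j\varphi))/\cosh\eta$ form a compact family for $\eta\in[0,\infty]$, with limit $2e^{\mathrm j\varphi}A_1$. Each has distinct real eigenvalues at $\varphi=0$. On a fixed interval $|\varphi|\le\varphi_0$, the eigenvalues therefore have a uniform gap in real part. There the dominant projector is $\Pi(\eta)+O(\varphi)$, and the dominant exponent in the integral is

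$$T\Lambda-\eta i-\tfrac12T\Lambda''\varphi^2+O(T'|\varphi|^3).$$

By the gap and (9), all other contributions are $O(T'e^{-cT'})e^{T\Lambda-\eta i}$. Rescaling $\varphi$ by $\sqrt{T'}$, with (9) as the dominating bound, gives

$$\Gamma_i=\frac{e^{T\Lambda-\eta i}}{\sqrt{2\pi T\Lambda''}}\big(\Pi(\eta)+o(1)\big)$$

as $T\to\infty$, uniformly in $i$. All blocks are thus positive for large $T$. ∎

## Appendix B: Proofs of the Sign-Reversal Lemmas

### A. Proof of Lemma 3

For $\lambda\ge0$, put $t=\lambda/(\lambda+1/\tau)$ and $s=(\lambda+1/\tau)z$. By (4), the equation $\chi=0$ becomes

$$F(t,z):=m\nu(b^2+g^2)z^2-b(m+\nu t)z+t=0.$$

With $q=\sqrt{\nu t/m}$, its discriminant has the sign of $(1+q^2)\sin\psi-2q$. It first vanishes at $t_*=(m/\nu)\tan^2(\psi/2)<1$. Let $\lambda_*$ be the corresponding value of $\lambda$.

On $[0,t_*]$, the smaller root is at most the geometric mean of the two roots. Hence $\nu bz\le q\sin\psi<1$, and $F_t=1-\nu bz>0$. Also $F_z<0$ for $t<t_*$, and $F_z\to0$ at $t_*$.

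The smaller root $s_-(\lambda)$ of $\chi$ therefore has a positive derivative, which tends to infinity at $\lambda_*$. Along it, $\chi_s<0$ and $\chi_\lambda=-\chi_ss_-'>0$. Thus $\lambda$ is the larger of two distinct real eigenvalues. Defining $\eta_*$ by $s(\eta_*)=s_-(\lambda_*)$ gives (i).

For (ii), note that $\operatorname{Re}s(\zeta)\le s(\eta)$. If $\lambda\le\lambda_*$, both roots $s$ are real and exceed $s(\eta)$. If $\lambda>\lambda_*$, nonreal roots have real part above $s(\eta_*)$, because the sum of the roots increases with $\lambda$. Real roots are positive, and none lies in $(0,s(\eta)]$, where the eigenvalues are at most $\Lambda(\eta)$.

For (iii), use Remark 1. The polynomial $\chi$ is affine in $m$ and depends on $m,\nu,s$ only through $ms$ and $\nu s$. On the branch, at $V=1$,

$$\partial_V\chi=s\chi_s+m\chi_m=s\chi_s-\lambda(\lambda+1/\tau)(1-\nu bz)<0.$$

Since $\chi_\lambda>0$, the claim follows. ∎

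### B. Proof of Lemma 4

Let $Y_\eta$ be the space of sequences with finite norm $\sup_ie^{-\eta i}|\xi_i|$. By Remark 2, every element of $\mathcal S_\epsilon$ and its transpose are bounded on each $Y_\eta$. Write

$$\hat h(\eta)=\sum_ie^{-\eta i}h_i,\qquad \check p(\eta)=\sum_ie^{\eta i}p_i.$$

Call $(p,h)$ a *positive pair* on an open interval $I\subset(0,\eta_*)$ if:

- $h\in Y_\eta$ and $p\in Y_{-\eta}$ for all $\eta\in I$;
- $p^\top\Phi h\ge0$ for all $\Phi\in\mathcal S_\epsilon$;
- neither $\Pi\hat h$ nor $\check p^\top\Pi$ vanishes identically on $I$.

Since $I$ is open, the transforms converge absolutely and are analytic on $I$, and $p$ is a continuous functional on each such $Y_\eta$. Since $\Pi$ has rank one, $\check p^\top\Pi\hat h\neq0$ outside a discrete set. Points outside that set are called *generic*.

Suppose the lemma is false. As $\eta\downarrow0$, we have $\eta\hat h(\eta)\to e_1$, $\Pi(\eta)\to e_1e_1^\top$ and $\check p(\eta)^\top e_1\to1$. The given pair is then positive on some interval $(0,\kappa)$.

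*Step 1: A positive pair makes $\Lambda$ convex on $I$.* The function

$$\check p(\eta)^\top e^{tA(s(\eta))}\hat h(\eta)=\sum_ke^{\eta k}\,p^\top S^ke^{tJ_0}h$$

is a nonnegative combination of exponentials in $\eta$, so it is log-convex. At generic points, its logarithm divided by $t$ tends to $\Lambda(\eta)$ as $t\to\infty$. By continuity, $\Lambda$ is convex on $I$.

*Step 2: Resolvent of a pulse.* Fix a compact set $K\subset(0,\eta_*)$. Let $J_V$ be the Jacobian at uniform voltage $V$. Let $J_1$ be the Jacobian with voltage $V$ on $i\le0$ and 1 elsewhere. All angles are zero.

The symmetric part of $M^{-1}J_0$ is negative semidefinite, and $\|J_1-J_0\|=O(1-V)$. For $V\in[1-\epsilon,1)$ close to 1, the operator $\lambda-J_1$ is therefore invertible on $\ell^2$ for all $\lambda\ge\min_K\Lambda$. By Lemma 3(iii), we can fix such a $V$ and a number $d>0$ with $\max K+d<\eta_*$ and

$$\Lambda_V(\eta+d)<\Lambda(\eta)\qquad(\eta\in K).\tag{10}$$

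Let $\eta\in K$ and $0\le\eta'\le\eta$. We claim that $\mathcal R_\lambda=(\lambda-J_1)^{-1}$ exists on $Y_{\eta'}$ whenever $\lambda\ge\Lambda(\eta)$ and $\lambda>\Lambda(\eta')$.

By Lemma 3(ii) and (10), $(\lambda-J_0)^{-1}$ and $(\lambda-J_V)^{-1}$ are convolutions. Their kernels decay at rates exceeding $\eta'$ and $\eta+d$, respectively.

Given $f_1\in Y_{\eta'}$, join $(\lambda-J_V)^{-1}f_1$ on $i\le0$ to $(\lambda-J_0)^{-1}f_1$ on $i>0$. This solves $(\lambda-J_1)\xi=f_1$ up to a finitely supported error. Remove the error with the $\ell^2$ inverse. Each half of the correction solves a constant-coefficient equation with finitely supported forcing, so it decays like the corresponding kernel. The correction thus lies in $Y_{\eta'}$.

Hence $\lambda-J_1$ is onto throughout the stated half-line of $\lambda$. It is invertible for large $\lambda$, and a bounded operator minus a boundary point of its spectrum is never onto. This proves the claim. The construction also shows that the inverses on the different spaces agree.

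*Step 3: Steepening $h$.* Let $(p,h)$ be positive on $I$. Take a generic $\eta\in I\cap K$ and a point $\eta_0\in I$ with $\eta_0<\eta$. Abbreviate $\Lambda=\Lambda(\eta)$. The set

$$\mathcal C=\{\xi\in Y_\eta:\ p^\top\Phi\xi\ge0\ \text{ for all }\Phi\in\mathcal S_\epsilon\}$$

is a closed convex cone, invariant under $\mathcal S_\epsilon$. By dominated convergence, it contains $\sum_ke^{\eta k}S^kh=(e^{\eta i}\hat h(\eta))_i$. Applying $e^{t(J_0-\Lambda)}$ and letting $t\to\infty$ gives

$$\phi_0:=\big(e^{\eta i}\Pi(\eta)\hat h(\eta)\big)_i\in\mathcal C,\qquad J_0\phi_0=\Lambda\phi_0 .$$

Let $U$ and $U'$ be the propagators of the opening and closing ramps of the pulse from Step 2. The closed convex cone

$$\mathcal C_1=\{\xi\in Y_\eta:\ U'e^{tJ_1}\xi\in\mathcal C\ \text{ for all }t\ge0\}$$

contains $U\phi_0$ and is invariant under $e^{tJ_1}$. By the Laplace integral, it is invariant under $\mathcal R_\lambda$ for large $\lambda$. For $\lambda$ slightly below $\lambda'$, the series $\mathcal R_\lambda=\sum_{k\ge0}(\lambda'-\lambda)^k\mathcal R_{\lambda'}^{k+1}$ has positive coefficients. Together with Step 2, this extends the invariance to all $\lambda>\Lambda$.

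The vector $f_1=(J_1-J_0)\phi_0$ vanishes for $i>1$, so it lies in $Y_{\eta_0}\cap Y_\eta$. For the same reason, variation of constants gives $U\phi_0=e^\Lambda(\phi_0+f_2)$ with $f_2\in Y_{\eta_0}\cap Y_\eta$. Therefore

$$e^{-\Lambda}(\lambda-\Lambda)\mathcal R_\lambda U\phi_0=\phi_0+\mathcal R_\lambda\big(f_1+(\lambda-\Lambda)f_2\big)\in\mathcal C_1 .$$

As $\lambda\downarrow\Lambda$, the last term converges in $Y_{\eta_0}$ to $\mathcal R_\Lambda f_1$. Put $\phi=\phi_0+\mathcal R_\Lambda f_1$ and $h'=U'\phi$. Since $p$ is continuous on $Y_{\eta_0}$,

$$p^\top\Phi h'\ge0\qquad\text{for all }\Phi\in\mathcal S_\epsilon.$$

Now $J_1\phi=\Lambda\phi$, and the left half of $\phi$ is square-summable. As in Step 2, this gives $\phi_i=O(e^{(\eta+d)i})$ for $i\le0$. For $i>0$ we have $\phi_i=O(e^{\eta i})$. Thus $h'\in Y_{\eta'}$ for all $\eta'\in[\eta,\eta+d]$.

Moreover, $h'-e^\Lambda\phi_0\in Y_{\eta_0}$, so

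$$(\eta'-\eta)\,\widehat{h'}(\eta')\to e^\Lambda\Pi(\eta)\hat h(\eta)\neq0\qquad\text{as }\eta'\downarrow\eta.$$

Hence $\Pi\widehat{h'}$ is not identically zero, and $(p,h')$ is positive on $I'=I\cap(\eta,\eta+d)$.

*Step 4: Steepening $p$ and concluding.* Transposition followed by the reflection $i\mapsto-i$ exchanges the roles of the two members of a pair. It preserves $\chi$, block tridiagonality and invertibility on $\ell^2$, and pulses are allowed on both half-lines. Steps 2 and 3 therefore apply to $p$, with the same $d$.

At any generic $\tilde\eta\in I'\cap K$, they produce $p'$ with the required decay and nonvanishing on $(\tilde\eta,\tilde\eta+d)$. The pair $(p',h')$ is then positive on $(\tilde\eta,\eta+d)$.

Let $\bar\eta>0$ be maximal such that $(0,\bar\eta)$ is covered by intervals carrying positive pairs. If $\bar\eta<\eta_*$, take $K=[\bar\eta/2,\bar\eta]$ and choose $\eta<\tilde\eta<\bar\eta$ as above with $\eta>\bar\eta-d$. The new interval contains $\bar\eta$, which contradicts maximality.

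Thus $\bar\eta=\eta_*$, and Step 1 makes $\Lambda$ convex on $(0,\eta_*)$. This contradicts Lemma 3(i). ∎

## Appendix C: Proofs of the Storage Lemmas

### A. Proof of Lemma 5

Take unit voltages and a small constant line angle $\theta_{i+1}-\theta_i=\alpha$. By uniqueness in Lemma 1, $r_i=r(\alpha)$ and $\rho_i$ do not depend on $i$. The coefficient of $y_i$ in Appendix A gives $br+2g\alpha=O(\alpha^2)$, so $r'(0)=-2g/b\ne0$.

The determinant of the symbol of this Jacobian is a Laurent polynomial in $e^\zeta$ and $e^{\mathrm j\alpha}$. It is nonzero, since at $\alpha=0$ it equals $\chi(0,s(\zeta))$. It vanishes at $\zeta=-r(\alpha)$.

If $r$ were linear, this would be a nontrivial linear relation among functions $e^{(2kg/b+\mathrm jk')\alpha}$ with $k,k'\in\mathbb Z$. Their exponents are distinct, so no such relation exists. Hence $r$ has a nonzero Taylor coefficient of order at least two, and $r(2\alpha)+2r(-\alpha)\neq0$ for some small $\alpha$.

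Now alternate $l$ lines of angle $2\alpha$ with $2l$ lines of angle $-\alpha$. The bus angles are periodic. By locality, the mean of $r_i$ tends to $(r(2\alpha)+2r(-\alpha))/3$ as $l\to\infty$. Fix $l$ for which the mean is nonzero.

This mean is analytic in $\alpha$, so it is nonzero for arbitrarily small $\alpha$. Choose such a value with $2l|\alpha|\le\epsilon$. Reflection reverses the sign of the mean, so one of the two orientations has $\beta>0$. ∎

### B. Proof of Lemma 6

Use the inner product $\langle\xi,\xi'\rangle=\xi^\top H\xi'$, and put $q=\pi_{i_0}^{1/2}\asymp e^{-\beta L}$. By (7),

$$cq\|\xi\|_\infty\le\|\xi\|\le C\|\xi\|_\infty.\tag{11}$$

Let $\mathbf e_\pm$ be the restrictions of $\mathbf e$ to the two sides of $i_0$. Let $h_0$ be the orthogonal projection of $\mathbf e_+$ onto the invariant subspace $\mathbf e^\perp$. Direct computation gives

$$\|h_0\|\asymp1,\qquad\mathcal E(h_0)=q^2,\qquad\frac{\langle h_0,\xi\rangle}{\|h_0\|^2}=(p_+-p_-)^\top\xi .$$

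Moreover, $\mathbf e^\perp=\mathbb Rh_0\oplus\mathcal X$ orthogonally, where $\mathcal X=\{\mathbf e_+,\mathbf e_-\}^\perp$.

Between bus $i$ and the well $i_\pm$ on its side, all weights are at least $c\pi_i$. By the Cauchy–Schwarz inequality, $\pi_i(a_i-a_{i_\pm})^2\le CN\mathcal E(\xi)$. Summing over $i$ gives

$$\|\xi\|^2\le\|\xi-a_{i_+}\mathbf e_+-a_{i_-}\mathbf e_-\|^2\le CN^2\mathcal E(\xi)\qquad(\xi\in\mathcal X).\tag{12}$$

By (5), the restriction of $J$ to $\mathbf e^\perp$ is within $O(q)$ of $0\oplus J'$, where $\langle\xi,J'\xi\rangle\le-cN^{-2}\|\xi\|^2$ on $\mathcal X$. Integrate the resolvent over a circle of radius $cN^{-2}/2$ about 0. This shows that $J$ has a simple real eigenvalue $\lambda=O(q)$ on $\mathbf e^\perp$. Its spectral projector is within $O(N^2q)$ of the orthogonal projector onto $h_0$. The projector can therefore be written as

$$\xi\mapsto(h_0+h_1)\big[(p_+-p_-)^\top\xi+O(N^2q\|\xi\|)\big],\qquad h_1\in\mathcal X,\quad\|h_1\|=O(N^2q).$$

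A vector $\xi$ in its kernel has $h_0$-component $O(N^2q\|\xi\|)$, so $\|\xi\|^2\le CN^2\mathcal E(\xi)$ persists there. By (5), $e^{N^4J}=O(e^{-cN^2})$ on this invariant kernel. This is also $o(1)$ in $\ell^\infty$, by (11). In addition, $e^{N^4\lambda}\to1$.

It remains to show that $h=\mathbf e_++h_1$, which equals $h_0+h_1$ modulo rotation, is a step. The identity $\langle h_1,J(h_0+h_1)\rangle=\lambda\|h_1\|^2$, together with (5) and (12), gives

$$c\,\mathcal E(h_1)\le Cq\sqrt{\mathcal E(h_1)}+CN^2q\,\mathcal E(h_1).$$

Thus $\mathcal E(h_1)\le Cq^2$. By (7), the angle increments and voltages of $h_1$ at bus $i$ are at most $Ce^{-\beta\min(|i-i_0|,L)/2}$ in modulus. Its angles at the wells are $O(N^2q)$. Summing increments from the well on the same side gives

$$|h_{1,i}|\le Ce^{-\beta|i-i_0|/2}+CN^2e^{-\beta L/2}\le Ce^{-\kappa|i-i_0|},$$

because $|i-i_0|\le N\le CL$. ∎
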